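\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathcal{P}}

\title{A Direct Proof of the Invariance Criterion for Generalized Odds Ratios under a Fixed Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contingency table can be sampled with its row totals either fixed or random. Suppose that the row probabilities and the within-row probabilities are independent a priori. Stern, Gong, Kadane, Schervish and Seidenfeld proved that, under further conditions, the two designs always yield the same posterior for a generalized odds ratio exactly when its exponents add up to zero in every row. We give a shorter proof, built from one identity and one pointwise inequality. It also names tables at which the posteriors differ. With a different last step, the same argument shows that their condition on characteristic functions is unnecessary.
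\end{abstract}

\section{Introduction}

The same table of counts can come from different experiments. An investigator may draw $n$ subjects and classify each by row and column, or may decide beforehand how many subjects each row will receive. In a $2\times2$ table with cell probabilities $\theta_1,\ldots,\theta_4$, listed row by row, association is usually summarized by the odds ratio $\theta_1\theta_4/(\theta_2\theta_3)$. This ratio depends only on the conditional probabilities within the rows. If these are independent of the row probabilities a priori, both experiments lead to the same posterior for it. \citet{Byrne2014} develop this argument for case-control studies.

\citet{Stern2026} consider arbitrary products of powers of the cell probabilities. Their Theorem~3.6 states that the posterior is unaffected by the design when the exponents add up to zero in each row, and gives conditions for the converse. To prove the converse, they first reduce it to showing that the table is not independent of the marginal part of the product. They then characterize that independence by conditional moments (their Lemma~5.2), and refute it through limits of conditional expectations on tail events (their Lemma~5.3). We know of no other proof.

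This paper proves the theorem without these three steps. We choose the table first, and observe that the ratio of its two likelihoods lies below its prior mean on an entire tail of the marginal part. Three ingredients come from \citet{Stern2026}: the split into marginal and conditional parts, the use of characteristic functions to separate them, and the comparison of the marginal part with a product of row probabilities. The saving comes from taking this product to be the likelihood ratio itself. None of their lemmas is assumed.

Knowing the sign on a whole tail also lets us drop one of their hypotheses. A nonzero finite signed measure whose Fourier transform vanishes near the origin cannot keep one sign on a half-line. This known fact follows from the oscillation theorems of \citet{Eremenko2004} and \citet{Mitkovski2014}; see also \citet{Ostrovskii2003}. We prove the case that we need in a few lines. It is used only for the extension.

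Section~\ref{sec:def} fixes the notation. Section~\ref{sec:main} states and illustrates the results, and Section~\ref{sec:proofs} proves them.

\section{Definitions and Notation}
\label{sec:def}

Number the cells $1,\ldots,r$ and let $\sP$ be their partition into rows. There are at least two rows, since otherwise the two designs coincide. The vector of cell probabilities, $\theta$, has a proper prior on the open simplex. We write $\Prob$ and $\E$ for prior probability and expectation. The marginal and conditional parameters are
\[
 p_P=\sum_{\ell\in P}\theta_\ell
 \qquad\text{and}\qquad
 \nu_\ell=\frac{\theta_\ell}{p_P}
 \qquad (\ell\in P\in\sP).
\]

\begin{definition}[\citealp{Stern2026}]
For $c\in\R^{r\times d}$, the generalized odds ratios $\psi=(\psi_1,\ldots,\psi_d)$ are $\psi_j=\prod_\ell\theta_\ell^{c_{\ell,j}}$.
\end{definition}

Let $a_{P,j}=\sum_{\ell\in P}c_{\ell,j}$. Substituting $\theta_\ell=p_P\nu_\ell$ gives
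\begin{equation}
 \label{eq:split}
 \log\psi_j=\tau_j+\rho_j,\qquad
 \tau_j:=\sum_{P\in\sP}a_{P,j}\log p_P,\qquad
 \rho_j:=\sum_{\ell=1}^r c_{\ell,j}\log\nu_\ell .
\end{equation}

\begin{definition}
Let $x$ be a table with total count $n$ and row totals $m_P$, and set
\[
 w=\prod_{P\in\sP}p_P^{m_P},\qquad v=\prod_{\ell=1}^r\nu_\ell^{x_\ell}.
\]
The \emph{unconstrained model} treats $x$ as one multinomial sample, with likelihood proportional to $\prod_\ell\theta_\ell^{x_\ell}=wv$. The \emph{constrained model} treats its rows as independent multinomial samples of sizes $m_P$, with likelihood proportional to $v$. Posterior expectations given $x$ are denoted by $\E_u$ and $\E_c$, respectively.
\end{definition}

\section{The effect of the row totals on the posterior of a generalized odds ratio}
\label{sec:main}

All of the results concern priors of the following kind, which include the Dirichlet priors.

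\begin{assumption}
\label{ass:indep}
The prior makes $p$ independent of $\nu$.
\end{assumption}

For such priors, the difference between the two posteriors is governed by the bounded random variable
\[
 D:=1-\frac{w}{\E[w]},
\]
which has prior mean zero.

\begin{lemma}
\label{lem:identity}
Under Assumption~\ref{ass:indep}, for all bounded measurable complex functions $G$ of $p$ and $H$ of $\nu$,
\begin{equation}
 \label{eq:identity}
 \E_c[GH]-\E_u[GH]=\E[DG]\,\E_u[H].
\end{equation}
\end{lemma}

The conditions for the converse are those of \citet[Assumption~3.5]{Stern2026}.

\begin{assumption}\
\label{ass:converse}
\begin{enumerate}
 \item The prior of $\theta$ has an everywhere positive density.
 \item For some index $j$:
 \begin{enumerate}
  \item at least one $a_{P,j}$ is nonzero;
  \item for every table $x$, the set $\{t\in\R:\E_u[e^{it\rho_j}]\neq0\}$ is dense;
  \item one of the sets $K_+=\{P:a_{P,j}>0\}$ and $K_-=\{P:a_{P,j}<0\}$, which we call $K$, satisfies $1\le|K|\le n$.
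 \end{enumerate}
\end{enumerate}
\end{assumption}

Condition 1 gives positive probability to the relevant tail of $\tau_j$. Condition 2.b allows the last factor in \eqref{eq:identity} to be made nonzero. Condition 2.c, which implies 2.a, says that there are enough observations to occupy every row in $K$.

The next result is Theorem~3.6 of \citet{Stern2026}, with its last sentence added.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:indep} hold.
\begin{enumerate}
 \item If every $a_{P,j}$ is zero, then the two models give the same posterior for $\psi$ at every table.
 \item Under Assumption~\ref{ass:converse}, they give different posteriors for $\psi$ at some table. In fact, they do so at every table with $m_P\ge1$ for all $P\in K$.
\end{enumerate}
\end{theorem}

The first part is \eqref{eq:identity} with $G=1$. For the second, say that $K=K_+$. Then $\tau_j$ can be very negative only if some row in $K$ has small probability. If all these rows are occupied, this makes $w$ small and $D$ positive. The first example shows that occupancy cannot simply be omitted.

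\begin{example}[A single observation]
Take a $2\times2$ table with a uniform prior on $\theta$, a single ratio with $c\equiv1/2$, and $n=1$. Let $q$ be the probability of the occupied row. Then $D=1-2q$ and $\tau=\log(q(1-q))$. The map $q\mapsto1-q$ preserves $\tau$ and the prior, and reverses the sign of $D$. Hence $\E[De^{it\tau}]=0$ for all $t$, and by \eqref{eq:identity} the two posteriors of $\log\psi$ have the same characteristic function. \citet[Example~3.7]{Stern2026} found this coincidence by a calculation with gamma functions.
\end{example}

By contrast, the condition on $\rho_j$ can be omitted.

\begin{theorem}
\label{thm:extension}
Theorem~\ref{thm:main}.2 remains true without condition 2.b of Assumption~\ref{ass:converse}.
\end{theorem}

The reason is that every characteristic function is nonzero near the origin, and the sign of $D$ on a tail forces $\E[De^{it\tau_j}]$ to be nonzero somewhere in that neighborhood. The second example shows that the extension covers additional priors.

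\begin{example}[Failure of condition 2.b]
Take rows $\{1,2\}$ and $\{3,4\}$ and $\psi=\theta_1\theta_3/\theta_4$. Then $K=\{\{1,2\}\}$ and $\rho=\log\nu_1+U$, where $U=\log(\nu_3/\nu_4)$. The Fej\'er density $g(y)=(1-\cos y)/(\pi y^2)$ has characteristic function $\max(1-|t|,0)$. Let $p_{\{1,2\}}$, $\nu_1$ and $U$ be independent, the first two uniform and the third with the positive density $(g(y)+g(y-\pi))/2$.

If all $n\ge1$ observations fall in the first row, then $U$ keeps its prior law and remains independent of $\nu_1$. Thus $\E_u[e^{it\rho}]=0$ for $|t|\ge1$, and condition 2.b fails. By Theorem~\ref{thm:extension}, the posteriors of $\psi$ still differ at each such table.
\end{example}

\section{Conclusion}

Both directions of the invariance criterion of \citet{Stern2026} can be read from identity \eqref{eq:identity}. Invariance holds because $D$ has mean zero. The converse holds because, once the rows in $K$ are occupied, $D$ is positive on a tail of $\tau_j$. This identifies explicit tables at which the design matters, and makes any restriction on the characteristic function of $\rho_j$ unnecessary.

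\section{Proofs}
\label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lem:identity}}

By Bayes' theorem and prior independence,
\[
 \E_c[GH]=\E[G]\,\frac{\E[vH]}{\E[v]},
 \qquad
 \E_u[GH]=\frac{\E[wG]}{\E[w]}\,\frac{\E[vH]}{\E[v]}.
\]
Taking $G=1$ shows that the common factor is $\E_u[H]$. Subtracting gives \eqref{eq:identity}. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

\emph{Part 1.} By \eqref{eq:split}, $\psi$ is a function of $\nu$. In \eqref{eq:identity}, take $G=1$ and let $H$ be any bounded measurable function of $\psi$. The right side vanishes because $\E[D]=0$.

\medskip\noindent
\emph{Part 2.} Work with the coordinate $j$ of Assumption~\ref{ass:converse} and drop the index. Replacing $\psi$ by $1/\psi$ if necessary, assume that $K=K_+$. Take any table with $m_P\ge1$ for all $P\in K$; one exists because $n\ge|K|$. Let $A=\sum_{P\in K}a_P>0$. Since $p_P\ge w$ for $P\in K$, and $a_P\log p_P\ge0$ for $P\notin K$, we have $\tau\ge A\log w$. Hence
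\begin{equation}
 \label{eq:sign}
 D>0\ \text{ on }\ \{\tau<b\},\qquad\text{where } b=A\log\E[w].
\end{equation}
This set of values of $\theta$ is open. It is nonempty, because $\tau\to-\infty$ when the probability of one row in $K$ tends to $0$ and the other rows share the rest equally. It therefore has positive prior probability.

So the finite signed measure $S\mapsto\E[D\,\mathbf 1\{\tau\in S\}]$ is not zero. By uniqueness and continuity of Fourier transforms, $\E[De^{it\tau}]\neq0$ for all $t$ in some open interval. By condition 2.b, one such $t$ also has $\E_u[e^{it\rho}]\ne0$. For this $t$, \eqref{eq:split} and \eqref{eq:identity} give
\begin{equation}
 \label{eq:differ}
 \E_c[e^{it\log\psi}]-\E_u[e^{it\log\psi}]
 =\E[De^{it\tau}]\,\E_u[e^{it\rho}]\neq0,
\end{equation}
and the posteriors differ. \qed

\subsection*{Proof of Theorem~\ref{thm:extension}}

Only the choice of $t$ in \eqref{eq:differ} has to change. The following lemma is the case that we need of the fact recalled in the introduction. Its proof uses the classical integral formula for the Bessel function $J_0$. Band-limited functions of the same shape as our test function are familiar from window design \citep{Kaiser1980}.

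\begin{lemma}
\label{lem:gap}
Let $D$ and $Z$ be real random variables such that $D$ is bounded, $D>0$ on $\{Z<0\}$, and $\Prob(Z<0)>0$. Then $\E[De^{isZ}]\neq0$ for some $s\in[-2,2]$.
\end{lemma}

\begin{proof}
Let $B(y)=\sum_{k\ge0}y^k/(k!)^2$. Multiplying two exponential series and integrating term by term gives, for complex $\alpha$ and $\beta$,
\begin{equation}
 \label{eq:bessel}
 B(\alpha\beta)=\frac1{2\pi}\int_0^{2\pi}\exp(\alpha e^{iu}+\beta e^{-iu})\,du .
\end{equation}
For $y\le0$, the choice $\alpha=\beta=i\sqrt{-y}$ shows that $|B(y)|\le1$. For $y\ge0$, the series shows that $B(y)\ge y$.

Suppose that the conclusion fails, and set $Y_N=D\,B(-Z(Z+N))$ for $N=1,2,\ldots$. Use \eqref{eq:bessel} with $\alpha=i(Z+N)$ and $\beta=iZ$. The integrand has modulus at most $e^N$, so Fubini's theorem gives
\[
 \E[Y_N]=\frac1{2\pi}\int_0^{2\pi}\exp(iNe^{iu})\,\E[De^{2iZ\cos u}]\,du=0 .
\]
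On $\{Z\ge0\}$ we have $|Y_N|\le|D|$. On $\{Z<0\}$ we have $Y_N\ge-D$ and $Y_N\to\infty$. Fatou's lemma, applied to $Y_N+|D|$, yields $\E[Y_N]\to\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extension}]
We obtained \eqref{eq:sign} and $\Prob(\tau<b)>0$ without condition 2.b. By continuity at $0$, there is $\delta>0$ such that $\E_u[e^{it\rho}]\neq0$ for $|t|\le2\delta$. Lemma~\ref{lem:gap}, with $Z=\delta(\tau-b)$, provides a $t=\delta s$ in this range with $\E[De^{it\tau}]\neq0$. Thus \eqref{eq:differ} holds again.
\end{proof}

\end{document}
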